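# The Price of Model Selection in Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays for reward labels must decide how many to buy, and the right number depends on how complex the reward function is. Can it find this number while it learns? We study linear contextual bandits with $d$ features, a constant number of actions, label cost $c\ge1$, and horizon $T\ge cd^3$. All rates below are up to powers of $\log T$. If rewards depend on $m$ known features, the minimax regret is $(cm)^{1/3}T^{2/3}$. Suppose instead that the feature set is an unknown member of a catalog with at most $\exp(m^\alpha)$ sets of each size $m$, where $0\le\alpha\le1$. For i.i.d. or oblivious contexts, we prove that the worst such catalog multiplies the regret by
$$d^{\frac{\max(3\alpha-1,\,0)}{18(1+\alpha)}}.$$
Model selection therefore has a threshold at $\exp(m^{1/3})$ models, and unknown sparsity costs a factor $d^{1/18}$. If contexts can react to purchased labels, two nested models already cost $d^{1/9}$, which is also tight. The lower bounds allow label requests to depend on the context. They hold on instances where, with free labels, one greedy algorithm has regret $\sqrt{mT}$ for every $m$ at once.

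## 1 INTRODUCTION

When feedback comes from paid human reviewers, someone has to set the labeling budget. A content moderation rule that depends on three features can be learned from few reviews, while one that depends on three thousand needs many more. The operator rarely knows beforehand which case applies, and would like the learning algorithm to find out.

Tucker et al. [2023] study paid feedback as Bandits with Costly Reward Observations (BwCRO), where seeing a reward costs $c$. They prove an $\Omega(c^{1/3}T^{2/3})$ lower bound. Their Fixed-N algorithm converts a suitable bandit algorithm with $n$-step regret $K\sqrt n$ into a BwCRO algorithm with regret $O(c^{1/3}K^{2/3}T^{2/3})$. Its budget is computed from $K$, so easy instances receive as many labels as hard ones. They ask for a general method that adapts to the instance, and they propose a heuristic.

We determine how far this adaptation can go when an easy instance is one with few relevant features. With $m$ known features, the benchmark regret is $(cm)^{1/3}T^{2/3}$. The *price* of a catalog of candidate feature sets is the smallest factor by which one algorithm can stay within this benchmark for all $m$. The table gives our results for a constant number of actions, $c\ge1$ and $T\ge cd^3$. Each entry is tight up to powers of $\log T$.

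| Catalog | Contexts | Price |
|---|---|---|
| At most $\exp(m^{1/3})$ sets of each size $m$, such as nested sets | i.i.d. or oblivious | $1$ |
| The worst with at most $\exp(m^\alpha)$ sets of each size $m$, for $\frac13\le\alpha\le1$ | i.i.d. or oblivious | $d^{(3\alpha-1)/(18(1+\alpha))}$ |
| All subsets (unknown sparsity) | i.i.d. or oblivious | $d^{1/18}$ |
| Any containing a single feature and the full set | adaptive | $d^{1/9}$ |

The threshold has a short explanation. A learner that is optimal for $m=1$ can afford about $(T/c)^{2/3}$ labels when there is nothing to learn. Suppose $n$ labels detect a squared prediction error only when it exceeds $\tau/n$. The error that goes unnoticed then costs $\tau^{1/2}c^{1/3}T^{2/3}$, which is within the benchmark only if $\tau\le m^{2/3}$. For the worst collection of $e^H$ sets of size $m$, we show that $\tau\approx\sqrt{mH}$. This gives $H\le m^{1/3}$.

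We make three contributions. First, we give an algorithm that audits its own predictions and raises its labeling rate when the audits justify the expense. Second, we prove matching lower bounds against all algorithms, including those that choose which contexts to label. Third, we describe the entire tradeoff between simple and complex instances, for unknown sparsity and for adaptive contexts.

## 2 SETTING DESCRIPTION

We define the problem and then place it among earlier results.

### 2.1 SETTING DESCRIPTION

**Linear Contextual BwCRO.** At time $t$ the learner sees a context $X_t=(x_{t,1},\dots,x_{t,k})$ of vectors in the Euclidean unit ball of $\mathbb R^d$. It chooses an action $a_t$ and a label request $l_t\in\{0,1\}$. The reward $r_t\in[-1,1]$ is drawn from a distribution determined by $(X_t,a_t)$, with mean $\mu\cdot x_{t,a_t}$ for an unknown $\mu$ with $\|\mu\|\le1$. It is observed only if $l_t=1$. Following Tucker et al. [2023],
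$$\text{Regret}^\circ=\sum_{t=1}^T\Big(\max_a\mu\cdot x_{t,a}-\mu\cdot x_{t,a_t}\Big),\qquad \text{cRegret}=\text{Regret}^\circ+c\sum_{t=1}^Tl_t.$$

Contexts are *oblivious* if the whole sequence is drawn before play begins, which includes the i.i.d. case. They are *adaptive* if they may depend on earlier contexts, actions and purchased labels. An instance is *symmetric* if every context has the form $(x_t,-x_t)$.

Throughout, $k\ge2$ is a constant, $d\ge2$, $c\ge1$ and $T\ge cd^3$. We write
$$L=\log T,\qquad n_0=(T/c)^{2/3}\ge d^2,\qquad R_m^*=(cm)^{1/3}T^{2/3}.$$
The letter $C$ denotes constants that depend at most on $k$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $L$.

**Model Selection.** A *catalog* $\mathcal M$ is a known family of nonempty subsets of $[d]$, called *models*, that includes at least one singleton. For a given algorithm, let $R_m$ be the supremum of $\mathbb E[\text{cRegret}]$ over instances in which $\mu$ is supported inside a model of size at most $m$. Thus $R_1\le\dots\le R_d$.

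**Definition 2.1 (Price).** *For a given class of contexts, the price of a catalog is*
$$\rho(\mathcal M)=\inf_{\text{algorithms}}\ \max_{1\le m\le d}\ R_m/R_m^*.$$

Theorem 1 with $n=R_m^*/c$ and Theorem 3(a) show that the minimax regret for a known model of size $m$ is $\tilde\Theta(R_m^*)$.

### 2.2 BACKGROUND AND RELATED WORK

**Paid Observations.** Seldin et al. [2014] established the $T^{2/3}$ rate for multi-armed bandits with paid observations, and Krueger et al. [2016] studied observation costs in reinforcement learning. Baudry et al. [2025] obtain $\tilde O((ckd)^{1/3}T^{2/3})$ regret, together with gap-dependent guarantees, in a linear contextual model with one parameter vector per arm. These works do not address adaptation to an unknown feature set.

**Model Selection in Bandits.** The closest algorithm is that of Foster et al. [2019]. With free labels, nested models, i.i.d. contexts and an eigenvalue condition, it has regret $\tilde O(m^{1/3}T^{2/3})$. We borrow its central idea, which is to test a large model with fewer samples than learning it would take. Our version handles arbitrary catalogs without an eigenvalue condition, but needs $T\ge cd^3$.

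The closest lower bound is that of Marinov and Zimmert [2021] for nested finite policy classes with free labels. There, informative actions cause regret on a null instance. We use the same device of truncating the algorithm and comparing with the null. For stochastic contexts, they obtain the whole tradeoff for algorithms whose decision to explore ignores the current context, and an impossibility result for the rest. Choosing which contexts to label is central to BwCRO, and our argument allows it at a logarithmic loss.

**Estimation and Testing.** In estimation, selecting among $e^{O(m)}$ models of each dimension $m$ costs only a constant factor [Birgé and Massart, 2001]. Testing depends on the catalog in a different way. The detection scales $\sqrt m$ and $\min(m,\sqrt d)$ are classical for passively collected data [Baraud, 2002, Ingster et al., 2010], and they limit adaptive confidence sets [Nickl and van de Geer, 2013]. Our audit runs one test per model, as in Baraud et al. [2003]. Controlling an interactive test through posterior means is an idea of Acharya et al. [2022]. The use of a known coordinate to move the decision boundary appears in Li et al. [2019].

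## 3 ALGORITHMS

We first show that prediction adapts easily to the unknown model. We then turn to the labeling rate.

### 3.1 ALGORITHMS WITH A FIXED LABELING RATE

We use exponential weights with a sparsity prior, a standard construction [Gerchinovitz, 2013]. Give each $\nu\in(\mathbb Z/T)^d$ with $\|\nu\|\le1$ the initial weight $(2dT)^{-\|\nu\|_0}$. After an example $(x,r)$, multiply this weight by $\exp(-(\nu\cdot x-r)^2/8)$. The *regressor* $\hat\mu$ is the weighted mean.

**Lemma 1 (Regression).** *Let $\|\mu\|_0\le m$ with $m\ge1$. For at most $T$ adaptively chosen examples, with $\hat\mu_i$ computed before example $i$, the bound $\sum_i((\mu-\hat\mu_i)\cdot x_i)^2\le CmL$ holds with probability at least $1-T^{-4}$, and also in expectation.*

The proof is in Appendix A.1. Write $e_{t,a}=(\mu-\hat\mu_t)\cdot x_{t,a}$. The *greedy* action maximizes $\hat\mu_t\cdot x_{t,a}$, and its regret is at most $\sum_a|e_{t,a}|$.

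**Remark (Free Labels).** *On symmetric instances with $\|\mu\|_0\le m$, playing greedily and training on every reward gives $\mathbb E[\text{Regret}^\circ]\le C\sqrt{mLn}$ over the first $n$ steps, for all $m$ and all $n\le T$.*

*Proof.* Both actions have the same $|e_{t,a}|$. Apply Cauchy–Schwarz and Lemma 1. $\square$

For symmetric i.i.d. instances, this algorithm also meets the uniform regret assumption of Tucker et al. [2023] with $K=C\sqrt{mL}$. When labels stop, it can reuse the regressor from a uniformly random earlier step, so that its expected future per-step regret equals its past average. Hence Fixed-N needs to know $m$ only to set its budget.

For general contexts we spread the labels at random, as in label efficient prediction [Cesa-Bianchi and Lugosi, 2006]. With probability $p=\min(1,n/T)$, play a uniformly random action, buy its label and train on it. Otherwise play greedily.

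**Theorem 1 (Regret at a Fixed Rate).** *For every $n\ge n_0$ and every catalog, even with adaptive contexts, this algorithm has $R_m\le C\big(cn+T\sqrt{mL/n}\big)$ for all $m$.*

*Proof.* Labeled steps cost at most $(c+2)n$ in expectation, which settles the case $n\ge T$. Otherwise Lemma 1 gives $(p/k)\,\mathbb E\sum_{t,a}e_{t,a}^2\le CmL$. By Cauchy–Schwarz, greedy steps cost at most $C\sqrt{TmL/p}$. $\square$

### 3.2 GENERAL ALGORITHM FOR MODEL SELECTION

To decide whether more labels are worth buying, we set aside some labels as *audits* and never train on them. Let $\mathcal M^+=\mathcal M\cup\{[d]\}$. For $S\in\mathcal M^+$ define
$$u_S=6L+\log\big|\{S'\in\mathcal M^+:|S'|=|S|\}\big|,\qquad \lambda_S=\sqrt{|S|u_S}+u_S.$$

Let $I$ be the current list of audits. Audit $i$ records the played vector $x_i$, the prediction $\hat r_i=\hat\mu_i\cdot x_i$ made at that time, and the reward $r_i$. Let $\Pi^S$ be the orthogonal projection of $\mathbb R^I$ onto the span of $(\hat r_i)_{i\in I}$ and the $|S|$ feature columns indexed by $S$. The test statistic is
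$$U_S=\sum_{i\ne j}\Pi^S_{ij}(r_i-\hat r_i)(r_j-\hat r_j).$$
Omitting the diagonal removes the unknown noise variances from its mean.

> **Algorithm 1** Audited Labeling
>
> **Given:** a catalog, an initial budget $n\ge n_0$, and the constant $C_0$ fixed below. Set $p=n/T$.
>
> **At the start of an epoch:** Reset the regressor and empty $I$. If $p>1/2$, play arbitrarily without labels until time $T$.
>
> **At each step:** Independently choose to train (probability $p$), audit (probability $p$), or play greedily without a label. To train or audit, play a uniformly random action and buy its label. Give the example to the regressor or to $I$, respectively.
>
> **After each audit:** If $U_S>C_0\lambda_S+c^2p^3T$ for some $S\in\mathcal M^+$, raise an alarm, double $p$, and start a new epoch.

Let $N_j$ be the number of models of size $j$. Define
$$H_m=\log\max_{j\le m}N_j,\qquad \tau_m=\min\Big\{\sqrt{m(1+H_m)},\ \sqrt d\Big\}.\tag{1}$$

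**Theorem 2 (Regret of Audited Labeling).** *For oblivious contexts, every catalog and every $n\ge n_0$, Algorithm 1 satisfies*
$$R_m\le\tilde O\Big(cn+T\sqrt{\tau_m/n}+R_m^*\Big)\quad\text{for all }m.$$

*Proof.* Fix an instance counted in $R_m$. Since $H_m\le m\log d$, some $S^*\in\mathcal M^+$ contains the support of $\mu$ and has $\lambda_{S^*}\le CL\tau_m$. It is either the true model or $[d]$.

Let $e=(\mu\cdot x_i-\hat r_i)_{i\in I}$, and let $A^S$ be $\Pi^S$ with its diagonal set to zero. Appendix A.2 shows that, with probability $1-O(LT^{-4})$, the following hold at every time $t$ of every epoch with $p\le1/2$. Sums and counts run over the current epoch, and $C_1$ is an absolute constant.

- **(E1)** At most $CLpT$ labels have been bought.
- **(E2)** $\|e\|^2\le CmL$.
- **(E3)** $\sum_{s\le t}\sum_a|e_{s,a}|\le (C/p)(\|e\|_1+L)$.
- **(E4)** $|U_S-e^\top A^Se|\le C_1(\lambda_S+\|e\|\sqrt{u_S})$ for all $S\in\mathcal M^+$.

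The failure event adds $O(1)$ to the expected regret, because $c\le T$. Assume (E1)–(E4) and set $C_0=C_1+C_1^2/4$.

**When is an alarm raised?** Since $e^\top A^Se\le\|e\|^2$, (E4) gives $U_S\le2\|e\|^2+C_0\lambda_S$. By (E2), an alarm implies $c^2p^3T\le CmL$, or equivalently $cpT\le CL^{1/3}R_m^*$. Every epoch therefore satisfies
$$cpT\le cn+\tilde O(R_m^*).\tag{2}$$
With (E1), this bounds the cost of the labeled steps. It also covers an epoch with $p>1/2$, which costs at most $2T\le4cpT$.

**What is lost without an alarm?** Consider the last step of an epoch at which no alarm was raised. Take $S=S^*$ and drop it from the notation. The vector $e$ lies in the range of $\Pi$, so
$$e^\top Ae=\sum_i(1-\Pi_{ii})e_i^2\ge V/2,\qquad\text{where } V=\sum_{i:\,\Pi_{ii}\le1/2}e_i^2.$$
The trace of $\Pi$ is at most $|S^*|+1$, so $V$ omits at most $2(|S^*|+1)$ indices. Each has $|e_i|\le2$. The test was passed, so (E4) yields
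$$V/2\le c^2p^3T+C\lambda+C_1\sqrt{Vu},\qquad\text{and hence}\qquad V\le C(c^2p^3T+\lambda).$$
Also $\|e\|_1\le\sqrt{|I|V}+4(d+1)$. By (E1), (E3) and $pT\ge n$, the greedy steps of the epoch cost at most
$$\tilde O\left(\frac{\sqrt{pT(c^2p^3T+\tau_m)}+d}{p}\right)\le\tilde O\left(cpT+T\sqrt{\tau_m/n}+\frac{Td}{n}\right).$$
The last term is at most the middle one, since $n\ge d^2$ and $\tau_m\ge1$.

**Conclusion.** Apply (2) and sum over the $O(L)$ epochs. $\square$

## 4 LOWER BOUND

Algorithm 1 ignores the context when it requests labels. Could a more selective learner avoid the term $T\sqrt{\tau_m/n}$? We show that for the following catalogs it cannot.

Take positive integers $g,h,b$ with $b\le h$, and put $m=gh$ and $D=mb\le d$. Divide $D$ coordinates into $h$ *blocks*, each made of $b$ *groups* of $g$ coordinates. Let $\mathcal B(g,h,b)$ consist of the $b^h$ sets formed by choosing one group from every block. Each has size $m$.

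**Theorem 3.** *Every algorithm satisfies the following bounds, with absolute implied constants.*

*(a) If some model has size $m$, then $R_m=\Omega(R_m^*)$ for i.i.d. contexts, even when the model is known.*

*(b) If the catalog contains $\mathcal B(g,h,b)$ and $m=gh$, then for i.i.d. contexts*
$$R_1R_m^2=\Omega\big(cT^2\sqrt{mb}\,/L^{3/2}\big).$$

*(c) If some model has size $m$, then for adaptive contexts $R_1R_m^2=\Omega(cT^2m)$.*

*All three bounds use only symmetric instances with rewards in $\{-1,1\}$, with an action duplicated if $k>2$.*

The plan is to hide a weak signal in a random model. An algorithm with small $R_1$ buys few labels when $\mu=0$. If those labels cannot detect the signal, it also buys few labels when the signal is present.

*Proof of Theorem 3.* Fix an integer $n\ge n_0$ and a signal size $w>0$ with $w^2\le\kappa m/n$, where $\kappa\le1/64$ is a small absolute constant. Put $\gamma=w/\sqrt m$.

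Draw $\theta\in\mathbb R^D$ independently across blocks. With probability $1/2$ a block is zero. Otherwise one uniformly random group is *active*, its coordinates are independent and uniform on $\{\pm\gamma\}$, and the rest of the block is zero. Since $n\ge d^2$, we have $w^2d\le1/64$. Thus
$$\|\theta\|\le w,\qquad \mathbb E\|\theta\|^2=w^2/2,\qquad\|\theta\|_1\le1/8.$$

Let $z_1,\dots,z_T$ be independent and uniform on $\{\pm1\}^D$. The learner chooses a sign $s_t$ and plays $s_tx_t$, where $x_t$ is defined below. A label reveals $y_t=s_tr_t\in\{\pm1\}$, whose mean is $f_t=\mu\cdot x_t$ for either action.

We *truncate* the algorithm. If it asks for label number $n+1$, we refuse, and it plays $s_t=1$ without labels from then on. Let $G$ be the event that no request is refused. On $G$ the truncated and original algorithms agree. Let $\mathcal F_t$ contain the random seed and the truncated transcript through time $t$, and put $\bar\theta_t=\mathbb E[\theta\mid\mathcal F_t]$.

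We use two context rules, with all unused coordinates set to zero.

- *The i.i.d. rule* has $x_t=z_t/\sqrt D$ and $\mu=\sqrt D\,\theta$. Then $f_t=z_t\cdot\theta$.
- *The adaptive rule* uses one extra coordinate. It has $x_t=\big(z_t/\sqrt{2D},\,-\sqrt2\,z_t\cdot\bar\theta_{t-1}\big)$ and $\mu=\big(\sqrt{2D}\,\theta,\,1/\sqrt2\big)$. Then $f_t=z_t\cdot(\theta-\bar\theta_{t-1})$.

In the adaptive rule, Bayes' formula defines $\bar\theta_{t-1}$ recursively as a fixed function of past contexts and observed $y$'s. The rule does not depend on the actual $\mu$, so it can also be run when $\mu=0$. Both rules satisfy $\|x_t\|,\|\mu\|\le1$ and $|f_t|\le1/4$.

Write $P$ for the law of the truncated transcript under the prior. Write $P_0$ for its law under $\mu=0$ with the same context rule. The main estimate is proved in Appendix A.3.

**Lemma 2 (Posterior Bound).** *There is an absolute constant $C$ such that the following hold for all sufficiently small $\kappa$.*

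*(i) Under either rule, $\mathbb E\|\bar\theta_T\|^2\le Cnw^4/m$.*

*(ii) Under the i.i.d. rule, if $w^2\le\kappa\sqrt D/(nL^{3/2})$, then $\mathbb E\|\bar\theta_T\|^2\le Cnw^4/D$.*

**What is the regret with few labels?** Let $Y=\sum_t(|f_t|-s_tf_t)$ be the $\text{Regret}^\circ$ of the truncated algorithm. Under the i.i.d. rule, $\mathbb E[s_tf_t]=\mathbb E[s_tz_t\cdot\bar\theta_{t-1}]$. Under the adaptive rule, $\mathbb E[s_tf_t]=0$. In both cases,
$$\mathbb E\big[|f_t|-s_tf_t\big]\ge\mathbb E|z_t\cdot\theta|-\mathbb E|z_t\cdot\bar\theta_{t-1}|.$$
By Khintchine's inequality, the first term is at least $\mathbb E\|\theta\|/\sqrt3\ge\mathbb E\|\theta\|^2/(\sqrt3w)\ge w/4$. The second is at most $(\mathbb E\|\bar\theta_T\|^2)^{1/2}\le w/8$, by Lemma 2(i) with $\kappa$ small. Hence $\mathbb EY\ge Tw/8$.

Also $\mathbb Ef_t^2\le w^2$, so $(\mathbb EY^2)^{1/2}\le2Tw$. By Cauchy–Schwarz, the original algorithm satisfies
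$$P(G^c)\le2^{-10}\quad\Longrightarrow\quad\mathbb E[\text{cRegret}]\ge\mathbb E[Y\mathbf 1_G]\ge Tw/16.\tag{3}$$

For (a), use the i.i.d. rule on the given model, with $g=b=1$, $h=m$, $n=\lceil R_m^*/c\rceil$ and $w^2=\kappa m/n$. Either (3) applies, or the expected label cost exceeds $2^{-10}cn$. Both bounds are $\Omega(R_m^*)$.

**How many labels are bought when $\mu=0$?** For (b) and (c), choose
$$n=\big\lceil\max(n_0,\ 2^{11}R_1/c)\big\rceil.\tag{4}$$
Part (a) gives $R_1=\Omega(cn_0)$, so $cn=\Theta(R_1)$. Instances with $\mu=0$ count toward $R_1$, and Markov's inequality gives $P_0(G^c)\le2^{-11}$.

**Can selected labels detect the signal?** For (b), use the i.i.d. rule with $w^2=\kappa\sqrt D/(nL^{3/2})$. This is allowed because $\sqrt D\le m$. A sign with mean $v$ has KL divergence at most $v^2$ from a fair sign, so the chain rule gives
$$\mathrm{KL}(P\|P_0)\le\sum_t\mathbb E\big[l_t(z_t\cdot\bar\theta_{t-1})^2\big].$$

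The request $l_t$ may depend on $z_t$. However, integrating Hoeffding's tail bound shows that for fixed $v$,
$$\mathbb E\big((z_t\cdot v)^2-2L\|v\|^2\big)_+\le4\|v\|^2/T.$$
Moreover, $\bar\theta_{t-1}=\mathbb E[\bar\theta_T\mid\mathcal F_{t-1},z_t]$. Jensen's inequality therefore gives $\mathbb E[l_t\|\bar\theta_{t-1}\|^2]\le\mathbb E[l_t\|\bar\theta_T\|^2]$, and likewise without the factor $l_t$. Using $\sum_tl_t\le n$ and Lemma 2(ii),
$$\mathrm{KL}(P\|P_0)\le(2nL+4)\,\mathbb E\|\bar\theta_T\|^2\le CLn^2w^4/D\le C\kappa^2.$$
For small $\kappa$, Pinsker's inequality gives $P(G^c)\le2^{-10}$. Now (3) yields $R_m^2=\Omega\big(T^2\sqrt D/(nL^{3/2})\big)$. Multiplying by $R_1=\Omega(cn)$ proves (b).

**What changes with adaptive contexts?** For a model of size one, (c) follows from (a). For a model of size $m+1\ge2$, use the adaptive rule with $g=b=1$, $h=m$ and $w^2=\kappa m/n$. Under the prior,
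$$\mathbb E[y_t\mid\mathcal F_{t-1},z_t]=z_t\cdot(\bar\theta_{t-1}-\bar\theta_{t-1})=0.$$
Every label is a fair sign given what the learner knows, so $P=P_0$ exactly. Hence (3) applies, and $R_1R_{m+1}^2=\Omega(cT^2m)$. This proves (c). $\square$

## 5 THE PRICE OF MODEL SELECTION

We now combine the upper and lower bounds.

**Theorem 4 (Price).** *Under the standing assumptions of Section 2.1, the following hold.*

*(a) Let $0\le\alpha\le1$. For i.i.d. or oblivious contexts, the largest price among catalogs with at most $\exp(m^\alpha)$ models of each size $m$ is*
$$\tilde\Theta\Big(d^{\frac{\max(3\alpha-1,\,0)}{18(1+\alpha)}}\Big).$$

*(b) For i.i.d. or oblivious contexts, the catalog of all nonempty subsets has price $\tilde\Theta(d^{1/18})$.*

*(c) For adaptive contexts, every catalog containing $[d]$ has price $\Omega(d^{1/9})$ and $\tilde O(d^{1/9})$.*

*Proof.* **Upper bounds.** Suppose $\rho\ge1$ and $\tau_m\le\tilde O(\rho^3m^{2/3})$ for all $m$. Theorem 2 with $n=\rho n_0$ then gives $R_m\le\tilde O(\rho R_m^*)$ for all $m$.

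For (a), let $M=d^{1/(1+\alpha)}$. By (1), $\tau_m\le\sqrt2\min(m,M)^{(1+\alpha)/2}$, so we can take $\rho=M^{\max(3\alpha-1,0)/18}$. For (b), the bound $H_m\le m\log d$ gives the same calculation with $\alpha=1$. For (c), use Theorem 1 with $n=d^{1/9}n_0$.

**Lower bounds.** If an algorithm has $R_m\le\rho R_m^*$ for all $m$, then
$$R_1R_m^2\le\rho^3cT^2m^{2/3}.\tag{5}$$
Theorem 3(c) with $m=d$ now proves (c). For $\alpha\le1/3$, part (a) follows from Theorem 3(a).

For $\alpha>1/3$, take
$$h=b=\max\Big(1,\Big\lfloor\frac{M^\alpha}{2\log d}\Big\rfloor\Big),\qquad g=\lfloor M/h\rfloor.$$
Then $M/2\le m\le M$ and $d/(8\log d)\le mb\le d$. Also $\log(b^h)\le M^\alpha/2\le m^\alpha$. So the catalog consisting of $\{1\}$ and $\mathcal B(g,h,b)$, built on the first $mb$ coordinates, obeys the growth condition. Theorem 3(b) and (5) give
$$\rho^3\ge\tilde\Omega\big(\sqrt d/M^{2/3}\big)=\tilde\Omega\big(M^{(3\alpha-1)/6}\big).$$
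This proves (a). Enlarging a catalog cannot lower its price, so the case $\alpha=1$ proves (b). $\square$

Part (b) limits any refinement of Fixed-N. On symmetric i.i.d. instances, Section 3.1 supplies one base algorithm with $K=C\sqrt{mL}$ at every sparsity $m$. Yet no BwCRO algorithm achieves $\tilde O(c^{1/3}K^{2/3}T^{2/3})$ on these instances for all $m$.

An operator may care more about some model sizes than others. The next result shows that, in two cases, the initial budget is the only choice that matters.

**Theorem 5 (Complete Tradeoff).** *For the catalog of all nonempty subsets with i.i.d. or oblivious contexts, put $\sigma_m=\min(m,\sqrt d)$. For adaptive contexts and any catalog with a model of every size, put $\sigma_m=m$. In either case define*
$$F_m(n)=cn+T\sqrt{\sigma_m/n}+R_m^*.$$
*For each $n\ge n_0$, some algorithm has $R_m\le\tilde O(F_m(n))$ for all $m$. Conversely, for each algorithm there is an $n\ge n_0$ such that $R_m\ge\tilde\Omega(F_m(n))$ for all $m$.*

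*Proof.* Theorems 1 and 2 give the upper bounds. For the converse, choose $n$ by (4). Then $R_m\ge R_1=\Omega(cn)$, and Theorem 3(a) gives $R_m=\Omega(R_m^*)$.

The middle term follows from $R_1=O(cn)$ and the product bounds. For adaptive contexts use Theorem 3(c). For all subsets use Theorem 3(b) with $g=1$, $h=m$ and $b=\min(m,\lfloor d/m\rfloor)$, which gives $\sqrt{mb}\ge\sigma_m/\sqrt2$. $\square$

## 6 CONCLUSIONS

With costly labels, a learner must pay to find out whether more learning is worthwhile. For i.i.d. or oblivious contexts, this expense fits within the known-model regret, up to logarithms, for every catalog with at most $\exp(m^{1/3})$ models of each size $m$. For every larger exponent, some catalog has a polynomial price. With adaptive contexts, Theorem 3(c) shows that regret $O(R_d^*)$ on the full model forces regret $\Omega(R_d^*)$ on the smallest one.

These results assume a constant number of actions, $c\ge1$ and $T\ge cd^3$. The i.i.d. separations are asymptotic, and they dominate the logarithmic factors when, for example, $T$ is polynomial in $d$. Our algorithms are not computationally efficient. The exact logarithms, shorter horizons and the dependence on $k$ remain open.

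## A APPENDIX

### A.1 PROOF OF LEMMA 1

The initial weights sum to at most $(1+1/d)^d<3$. For $r\in[-1,1]$, the map $v\mapsto\exp(-(v-r)^2/8)$ is concave on $[-1,1]$. By Jensen's inequality, example $i$ multiplies the total weight by at most $\exp(-(\hat\mu_i\cdot x_i-r_i)^2/8)$. The regressor's total squared loss therefore exceeds that of any grid point $\nu$ by at most $8\log3+8\|\nu\|_0\log(2dT)$.

Obtain $\nu$ by rounding each coordinate of $\mu$ toward zero. Then $\|\nu-\mu\|\le\sqrt m/T$, so the total losses of $\nu$ and $\mu$ differ by at most $4\sqrt m$. With $e_i=(\mu-\hat\mu_i)\cdot x_i$ and $\varepsilon_i=r_i-\mu\cdot x_i$, we get
$$\sum_i(e_i^2+2e_i\varepsilon_i)\le CmL.$$
Each $\varepsilon_i$ is conditionally centered and lies in an interval of length 2. By Hoeffding's lemma, $\exp\sum_i(-e_i\varepsilon_i/2-e_i^2/8)$ is a supermartingale. So with probability at least $1-T^{-4}$,
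$$-2\sum_ie_i\varepsilon_i\le\tfrac12\sum_ie_i^2+16L.$$
Combining the two displays proves the high-probability bound. The bound in expectation follows because $\sum_ie_i^2\le4T$. $\square$

### A.2 THE EVENTS IN THEOREM 2

We use two standard tools. First, let $Z_s\in[0,4]$ be adapted, with conditional means $\bar Z_s$. With probability at least $1-2T^{-4}$, for all $t$,
$$\sum_{s\le t}Z_s\le2\sum_{s\le t}\bar Z_s+16L,\qquad\sum_{s\le t}\bar Z_s\le2\sum_{s\le t}Z_s+32L.\tag{6}$$
Indeed, $\exp(v)\le1+2v$ and $\exp(-v)\le1-v/2$ on $[0,1]$. Thus $\exp\sum(Z_s-2\bar Z_s)/4$ and $\exp\sum(\bar Z_s-2Z_s)/8$ are supermartingales, and Ville's inequality applies.

Second, let $\varepsilon$ have independent centered coordinates bounded by 2. Let $A$ be a fixed symmetric matrix with zero diagonal, and let $v$ be a fixed vector. By the Hanson–Wright inequality [Rudelson and Vershynin, 2013] and Hoeffding's inequality, with probability at least $1-4\exp(-u)$,
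$$|\varepsilon^\top A\varepsilon|\le C\big(\|A\|_F\sqrt u+\|A\|_{\rm op}u\big),\qquad|v\cdot\varepsilon|\le C\|v\|\sqrt u.\tag{7}$$

Condition on the entire context sequence and on the history before an epoch. Extend the epoch to time $T$ by ignoring alarms. The actual epoch is an initial segment of this run, so it suffices to analyze the extension.

Applying (6) to the label indicators gives (E1), since $pT\ge1$. The variables $e_{s,a_s}^2\mathbf 1\{\text{train}\}$ and $e_{s,a_s}^2\mathbf 1\{\text{audit}\}$ have the same conditional mean, so Lemma 1 and two uses of (6) give (E2). The variable $|e_{s,a_s}|\mathbf 1\{\text{audit}\}$ has conditional mean $(p/k)\sum_a|e_{s,a}|$, which gives (E3).

For (E4), note that audit rewards influence nothing in the extended run. This is where we need oblivious contexts. Condition also on the step types, actions and training rewards. For each prefix of the audit list, $e$ and $A^S$ are now fixed, while the noises $\varepsilon_i=r_i-\mu\cdot x_i$ are independent and centered. We have
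$$U_S-e^\top A^Se=2(A^Se)\cdot\varepsilon+\varepsilon^\top A^S\varepsilon,\qquad\|A^S\|_F^2\le|S|+1,\qquad\|A^S\|_{\rm op}\le1.$$
The last bound holds because $A^S$ is a difference of two positive semidefinite matrices of norm at most one.

Apply (7) with $u=u_S$. The failure probability over all prefixes and models is at most $4T\sum_S\exp(-u_S)\le4dT^{-5}\le T^{-4}$. A union bound over the $O(L)$ epochs finishes the proof. $\square$

### A.3 PROOF OF LEMMA 2

**A likelihood ratio bound.** Let $Q'$ and $Q$ be two laws of the truncated transcript with the same context rule. Suppose that, given the observed past and the current context, $y_t$ has mean $\phi_t+\delta_t$ under $Q'$ and mean $\phi_t$ under $Q$, where $|\phi_t|\le1/2$. We claim that for $\beta,u>0$,
$$Q'\left(\log\frac{dQ'}{dQ}>2n\beta^2+3\beta\sqrt{nu}\ \text{ and }\ \max_t|\delta_t|\le\beta\right)\le e^{-u}.\tag{8}$$
Only labels contribute to the likelihood ratio, so
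$$\log\frac{dQ'}{dQ}=\sum_tl_t\log\Big(1+\frac{y_t\delta_t}{1+y_t\phi_t}\Big)\le\sum_tl_t\frac{\delta_t(y_t-\phi_t)}{1-\phi_t^2}.$$
Keep only the terms with $l_t=1$ and $|\delta_t|\le\beta$. This selection is made before $y_t$ is drawn, and it keeps at most $n$ terms. Under $Q'$, each has conditional mean at most $2\beta^2$ and lies in an interval of length at most $4\beta$. The Azuma–Hoeffding inequality gives (8).

**How much is learned about one sign?** Condition on the support of $\theta$ and on all coordinates except an active coordinate $j$. Let $Q_\pm$ be the transcript laws for $\theta_j=\pm\gamma$. Their label means differ by $2\gamma$ in absolute value under either context rule.

The posterior mean of $\theta_j/\gamma$ is $\zeta=\tanh\big(\frac12\log\frac{dQ_+}{dQ_-}\big)$. Where $\zeta>0$, the mixture $(Q_++Q_-)/2$ is dominated by $Q_+$. Where $\zeta<0$, it is dominated by $Q_-$. Applying (8) in both directions with $\beta=2\gamma$ gives
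$$\Pr\big(|\zeta|>4n\gamma^2+3\gamma\sqrt{nu}\big)\le2e^{-u}.$$
Since $n\gamma^2\le1$, integration yields
$$\big(\mathbb E|\gamma\zeta|^q\big)^{1/q}\le C\gamma^2\sqrt{nq}\qquad\text{for all }q\ge2.\tag{9}$$

By Jensen's inequality, conditioning on less information can only decrease the moments of a posterior mean. Given the support, at most $m$ coordinates are active, and the others have posterior mean zero. Taking $q=2$ gives $\mathbb E\|\bar\theta_T\|^2\le Cmn\gamma^4=Cnw^4/m$. This proves (i).

**How much is learned about the active group?** Now use the i.i.d. rule. The hypothesis of (ii) implies
$$n\gamma^2\sqrt g\,L^{3/2}\le\kappa\sqrt{b/h}\le\kappa.\tag{10}$$
Fix a block and condition on $\theta$ outside it. Let $Q$ be the transcript law when the block is zero. Let $Q_i$ be the law when group $i$ is active, averaged over its signs, and put $\Lambda_i=dQ_i/dQ$. Let $v_{i,t}$ be the posterior mean under $Q_i$ of the coordinates of group $i$ at time $t$, padded with zeros.

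By (9), Jensen's inequality and Minkowski's inequality,
$$\big(\mathbb E_{Q_i}\|v_{i,t}\|^q\big)^{1/q}\le C\gamma^2\sqrt{gnq}\qquad(q\ge2).\tag{11}$$
The label means under $Q_i$ and $Q$ differ by $\delta_t=z_t\cdot v_{i,t-1}$. The vector $z_t$ is independent of $v_{i,t-1}$, so Khintchine's inequality gives
$$\big(\mathbb E_{Q_i}|\delta_t|^q\big)^{1/q}\le C\gamma^2q\sqrt{gn}.$$

Take $q=4L$. Markov's inequality and a union bound over $t$ show that, with $Q_i$-probability at least $1-T^{-3}$,
$$\max_t|\delta_t|\le\beta:=C\gamma^2L\sqrt{gn}.$$
This covers all $T$ contexts, whichever ones the learner labels. By (10), $\beta\sqrt{nL}\le C\kappa$. For small $\kappa$, applying (8) with $u=3L$ gives
$$Q_i(\log\Lambda_i>1)\le2T^{-3}.$$

The posterior probability that group $i$ is active is
$$\pi_i=\frac{\Lambda_i/(2b)}{1/2+\sum_j\Lambda_j/(2b)}\le\min(1,\Lambda_i/b).$$
Since $b\le T$, it follows that $\mathbb E_{Q_i}\pi_i^2\le e^2/b^2+2T^{-3}\le C/b^2$.

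**Conclusion.** The posterior mean of the block is $\sum_i\pi_iv_{i,T}$, and the summands have disjoint supports. By Bayes' formula, Cauchy–Schwarz, and (11) with $q=4$, its expected squared norm is
$$\sum_{i=1}^b\mathbb E\big[\pi_i^2\|v_{i,T}\|^2\big]=\frac1{2b}\sum_{i=1}^b\mathbb E_{Q_i}\big[\pi_i\|v_{i,T}\|^2\big]\le\frac{Cgn\gamma^4}{b}.$$
Removing the conditioning on the other blocks can only decrease this quantity. Summing over the $h$ blocks gives $\mathbb E\|\bar\theta_T\|^2\le Cmn\gamma^4/b=Cnw^4/D$, which proves (ii). $\square$
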